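\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\allowdisplaybreaks
\newtheorem{thmm}{Theorem}
\newtheorem{Lemm}{Lemma}
\newtheorem{assm}{Assumption}
\newtheorem{deff}{Definition}
\newtheorem{remm}{Remark}
\newtheorem{DR}{Design Requirement}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\title{Coordinated Cyber-Attacks in Linear Parabolic PDEs: A Small-Noise Matching Law for Detection Delays and a Sharp Bound on Hidden Damage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary who controls several actuators of a Distributed Parameter Cyber-Physical System (DPCPS) can use some of them to conceal the others. We ask how long this concealment can last and how much damage it permits. We consider stable, self-adjoint, linear parabolic Partial Differential Equations (PDEs) in any dimension, with $m$ attacked actuators and at least $m$ point sensors. Attacks have bounded amplitude and follow an attack-free interval, the horizon is fixed, and the uncertainty level $\eps$ tends to zero. Let $W_k$ be the least total intrinsic distance in a matching of $k$ actuators to $k$ sensors. First, suppose that the actuator profiles are nonnegative and the optimal matchings are unique. Among attacks of duration $O(1/\log(1/\eps))$, the longest time for which the $k$th actuator to be matched can be driven unnoticed is, to leading order,
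\[
\frac{(W_k-W_{k-1})^2}{\pi\log(1/\eps)}.
\]
The coefficients of the PDE need only be measurable. Next, we add a lower bound on minors of the transfer matrix, which we verify for homogeneous convex $C^2$ bodies with regularly shaped interior heaters. The restriction on duration then disappears: we find the limiting shape of the set of stealthily reachable states, and a detector with asymptotically optimal delay on all channels at once. Finally, for arbitrary bounded profiles with a left-invertible transfer matrix, the hidden damage is $o((\log(1/\eps))^{-1/2})$, and no better rate holds for all such plants.
\end{abstract}

\section{INTRODUCTION}

An attack detector protects a plant only if its alarm comes before the damage. For systems modelled by Ordinary Differential Equations (ODEs), the limits of detection are well understood. Undetectable attacks are described by zero dynamics and, for generic parameters, by paths from actuators to sensors \cite{PDB}. The damage that an attacker can cause below the alarm threshold has also been studied in detail \cite{Teixeira,Mo}. Much less is known for thermal plants and other diffusive systems.

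Roy and Dey \cite{RD} studied a reaction--diffusion rod with one attacked actuator and one boundary sensor. When the actuator profile does not vanish at the sensor, they constructed attacks that hide behind an error in the initial state. They also proposed an observer intended to balance robustness against sensitivity, and they named higher dimensions as the next step. Part of their motivation is that attacks, unlike faults, can be intelligent and coordinated. This leaves a basic question. Given a body, its actuators and its sensors, how long can a coordinated attack evade \emph{every} robust detector, and what can it do in that time?

The closest earlier results come from three areas. For structured ODE systems, the orders of the zeros at infinity are increments of the minimal lengths of families of disjoint paths \cite{Woude}, and degrees of minors are governed by weighted matchings \cite{Murota}. We borrow this combinatorial idea. The transfer functions considered here generally have infinite relative degree, so that theory does not give their delays. In the theory of performance limits, optimal tracking errors are expressed through unstable zeros and Bode-type integrals \cite{QD,CHC}. The factor $1/\pi$ above, which is already present for one channel, is the value of such an integral. In inverse heat conduction, it has long been known that a source can be estimated only after a delay \cite{Beck,Lamm}, and there are uniqueness theorems for sparse data \cite{RZ}. These works do not determine how several sources conceal one another in a general body.

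The main contribution of this paper is \textit{an asymptotically exact rule that converts the layout of actuators and sensors into detection delays for coordinated attacks}. Throughout, attacks are bounded and follow an attack-free interval, the horizon is fixed, and $L=\log(1/\eps)\to\infty$.
\begin{enumerate}[label={\roman*)}]
\item For nonnegative profiles with unique optimal matchings, and for attacks of duration $O(1/L)$, the blind time of channel $k$ is $(W_k-W_{k-1})^2/(\pi L)$. A fault that only adds heat has blind time $d^2/(4L)$, where $d$ is the distance to the nearest sensor (Theorem \ref{thm:blind}).
\item For every left-invertible plant, stealthy attacks of any duration displace the state by $o(L^{-1/2})$. No better rate holds, even for a partially compromised uniform heater in the rod of \cite{RD} (Theorem \ref{thm:universal}).
\item For plants as in i) that also satisfy a regularity condition, one explicit detector attains all the delays in i), up to an arbitrarily small loss, against attacks of any duration. The stealthily reachable states, multiplied by $L$, converge to an explicit box (Theorem \ref{thm:detector}).
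\item These results yield a placement rule. With one dedicated sensor within distance $b$ of each actuator, the blind time can approach $m^2b^2/(\pi L)$. With two, it is at most $b^2\log_2^2(m+1)/(\pi L)$.
\end{enumerate}

Section 2 sets up the problem. Section 3 proves the limits that apply to all detectors, and Section 4 constructs the optimal detector. Section 5 contains case studies, and Section 6 concludes.

\medskip
\noindent\textbf{Notation:} $\|\cdot\|$ is the norm of $L^2(\Omega)$, and $\|\cdot\|_1$ is the $L^1$ norm in time. We write $|\cdot|$ for the maximum norm of a column vector and the sum norm of a row vector. A hat denotes the Laplace transform, $*$ denotes convolution in time, and signals are extended by zero. We put $x_+=\max(x,0)$ and
\[
\kappa(s)=\re\sqrt s=\sqrt{(|s|+\re s)/2}.
\]
The constants $C,c>0$ do not depend on $\eps$ or on the attack.

\section{PROBLEM SETUP}

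Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain. The plant is
\begin{align}
u_t&=\nabla\cdot(a(x)\nabla u)+\alpha(x)u+D(x)q(t)+\sum_{j=1}^m D_j(x)\delta_j(t)+\eta(x,t),\label{plant}\\
y_i(t)&=u(x_i,t)+\nu_i(t),\qquad i=1,\dots,p,\quad p\ge m,\notag
\end{align}
with zero flux on $\partial\Omega$ and $u(\cdot,0)=\phi$. The functions $a,\alpha,D,D_j,q$ are known, real, bounded and measurable. The matrix $a$ is symmetric and uniformly positive definite, and $\alpha\le-\alpha_0<0$. The sensors sit at distinct points $x_i\in\overline\Omega$, for example on the boundary. The input $q$ is nominal, $\delta$ is the attack, $\eta$ is a disturbance and $\nu$ is sensor noise.

Fix $0<T_a<T$ and $R>0$. A \emph{scenario} is a choice of $(\phi,\eta,\nu,\delta)$ on $[0,T]$ with
\[
\|\phi\|\le R,\qquad |\eta|\le\eps,\qquad|\nu|\le\eps,\qquad|\delta|\le1,\qquad \delta=0\text{ on }[0,T_a).
\]
The attack-free interval may be arbitrarily short. It rules out the attacks of \cite[Theorem 2]{RD}, which act from time zero.

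\begin{deff}[Stealthy attacks]
An attack $\delta$ is $\eps$-stealthy if some scenario containing it gives the same output on $(0,T]$ as some attack-free scenario.
\end{deff}

No detector without false alarms can guarantee an alarm by time $T$ for such an attack. Every other attack is caught by checking whether the output fits an attack-free scenario.

Let $A=\nabla\cdot a\nabla+\alpha$ be the self-adjoint operator with the zero flux condition. The \emph{damage} caused by an attack, and the set of hidden damages, are
\[
u_\delta=\sum_{j=1}^m\int_0^Te^{(T-t)A}D_j\,\delta_j(t)\,dt,\qquad
\mathcal D_\eps=\{u_\delta:\delta\text{ is $\eps$-stealthy}\}.
\]

The intrinsic distance on $\overline\Omega$ is
\[
\dist(x,z)=\sup\{f(x)-f(z): f\text{ Lipschitz},\ a\nabla f\cdot\nabla f\le1\text{ a.e.}\}.
\]
It is the Euclidean distance if $a=I$ and $\Omega$ is convex. We use the following known facts. The kernel $p_t$ of $e^{tA}$ is positive and continuous on $\overline\Omega\times\overline\Omega$. It satisfies $p_t\le Ct^{-n/2}$ and $\int p_t(x,z)\,dz\le e^{-\alpha_0t}$. It also obeys Varadhan's formula
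\begin{equation}\label{varadhan}
\lim_{t\downarrow0}4t\log p_t(x,z)=-\dist(x,z)^2,\quad\text{uniformly in }z\in\overline\Omega.
\end{equation}
For $\alpha=0$, the pointwise limit follows from the parabolic Harnack inequality \cite{GSC} by \cite[Theorem 2.5]{ERS}; see also \cite{Norris}. The same inequality makes the limit uniform. The reaction term changes $p_t$ only by a factor $e^{O(t)}$.

Put $g_{ij}(t)=(e^{tA}D_j)(x_i)$. Then $g$ is integrable on $(0,\infty)$, and $G=\hat g$ is the transfer matrix. Let $y_\varphi(t)=((e^{tA}\varphi)(x_i))_i$ be the free response. The disturbance and the noise together change the output by at most $C_0\eps$, where $C_0=1+1/\alpha_0$. Hence every $\eps$-stealthy attack satisfies
\begin{equation}\label{stealth}
|g*\delta+y_\varphi|\le2C_0\eps\ \text{ on }(0,T]\quad\text{for some }\varphi\text{ with }\|\varphi\|\le2R.
\end{equation}
Conversely, an attack with $|g*\delta|\le\eps$ on $(0,T]$ is $\eps$-stealthy.

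Let $d_{ij}=\dist(x_i,\operatorname{supp}D_j)$, where the support is the essential one. A \emph{$k$-matching} is a set of $k$ pairs $(i,j)$ in which no sensor and no channel is repeated. Its cost is the sum of its $d_{ij}$. Let $W_k$ be the least cost of a $k$-matching, with $W_0=0$.

\begin{assm}\label{as:match}
Each $D_j$ is nonnegative and nonzero. For each $k\le m$, exactly one $k$-matching $M_k$ has cost $W_k$.
\end{assm}

These matchings cover nested sets, by the usual augmenting path argument. Indeed, $M_{k-1}\triangle M_k$ has a component $P$ that is a path with one more edge from $M_k$ than from $M_{k-1}$. The matchings $M_{k-1}\triangle P$ and $M_k\triangle P$ have total cost $W_k+W_{k-1}$, so both are optimal. Thus $M_k=M_{k-1}\triangle P$ covers one more sensor and one more channel than $M_{k-1}$. We relabel so that \emph{$M_k$ covers sensors $1,\dots,k$ and channels $1,\dots,k$}, and define
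\begin{equation}\label{ell}
\ell_k=W_k-W_{k-1},\qquad\tau_k=\ell_k^2/\pi,\qquad d_k=\min_i d_{ik}.
\end{equation}
Deleting from $M_k$ the edge at channel $k$ shows that $\ell_k\ge d_k$.

\begin{remm}\label{rem:generic}
Suppose that $n\ge2$, $\Omega$ is convex, $a=I$, and the supports are interior balls of given radii. Then the optimal matchings are unique for almost every choice of centres, because two different $k$-matchings have costs that differ by a nonconstant analytic function of the centres. Uniqueness can fail in symmetric layouts, and in nonconvex bodies where shortest paths merge.
\end{remm}

\section{FUNDAMENTAL LIMITS OF ATTACK DETECTION}

The attacks of interest act on the time scale $1/L$, but they are concealed at frequencies of order $L^2$. We first describe $G$ at those frequencies and then transfer the information to the time domain.

We use two classical facts repeatedly \cite{Boas,Ransford}. The first is the Phragm\'en--Lindel\"of principle: a function that is analytic and $O(e^{C|s|^{1/2}})$ in a half-plane is bounded by its supremum on the boundary. The second concerns the half-disc $\{|\zeta|<r_0,\ \re\zeta>0\}$. At a real point $x$, the harmonic measure of its arc is
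\begin{equation}\label{hm}
\tfrac4\pi\arctan(x/r_0)\le2x/r_0.
\end{equation}

\subsection{Decay of the Minors of the Transfer Matrix}

If $f$ is a polynomial in the entries of $G$, define its \emph{order} by
\[
w(f)=-\limsup_{s\to+\infty}s^{-1/2}\log|f(s)|.
\]
The first lemma does not need Assumption \ref{as:match}.

\begin{Lemm}[Orders]\label{lem:order}
If $f\not\equiv0$, then $0\le w(f)<\infty$, and for every $\sigma>0$,
\begin{equation}\label{upper}
|f(s)|\le C_\sigma e^{-(w(f)-\sigma)\kappa(s)},\qquad\re s\ge0.
\end{equation}
As $N\to\infty$, the functions
\begin{equation}\label{QN}
Q_N(\zeta)=N^{-1}\log|f(N^2\zeta)|+w(f)\kappa(\zeta)
\end{equation}
tend to zero in $L^1$ on every bounded subset of $\{\re\zeta>0\}$. Moreover, $w(f_1f_2)=w(f_1)+w(f_2)$. Finally, $w(f_1+f_2)\ge\min(w(f_1),w(f_2))$, with equality if the two orders differ.
\end{Lemm}

\begin{proof}
The kernel bounds show that $(1-A)^{-1}$ maps $L^\infty$ to $C(\overline\Omega)$ and that $(1-A)^{-n}$ maps $L^2$ to $C(\overline\Omega)$. By the resolvent identity,
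\[
(s-A)^{-1}=\sum_{l=0}^{n-1}(1-s)^l(1-A)^{-l-1}+(1-s)^n(1-A)^{-n}(s-A)^{-1}.
\]
If $\re z\ge1$, then $z^2$ is at distance at least $1$ from the negative real axis. Hence $H(z)=z^{-M}f(z^2)$ is bounded and analytic in $\re z\ge1$ for some integer $M$.

We apply the Ahlfors--Heins theorem \cite[Chapters 6 and 7]{Boas}. For a nonzero bounded analytic function on this half-plane, it gives $w\in[0,\infty)$ such that
\[
|H(z)|\le Ce^{-w\re z},\qquad\limsup_{x\to\infty}\frac{\log|H(x)|}x=-w,\qquad
\lim_{N\to\infty}\frac{\log|H(1+Ne^{i\vartheta})|}N=-w\cos\vartheta,
\]
the last for almost every $|\vartheta|<\pi/2$. Thus $w=w(f)$. The bound \eqref{upper} follows because $f$ is bounded and $|s|\le2\kappa(s)^2$ in $\re s\ge0$. The limits along rays give the rule for products. The rule for sums follows from the definition.

Choose such a ray with $|\vartheta|<\pi/4$. Then $Q_N(\zeta_N)\to0$ at the points $\zeta_N=(e^{i\vartheta}+1/N)^2$, which converge inside the right half-plane. By \eqref{upper}, the subharmonic function $V=Q_N-\sigma\kappa-N^{-1}\log C_\sigma$ is nonpositive. Map the half-plane onto the unit disc, sending $\zeta_N$ to $0$. The mean value inequality gives $\int_B|V|\le C_B|V(\zeta_N)|$ for every bounded set $B$. Therefore $\limsup_N\int_B|Q_N|\le C'_B\sigma$, and $\sigma$ is arbitrary.
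\end{proof}

Let $\Delta_k$ be the determinant of the leading $k\times k$ block of $G$, with $\Delta_0=1$.

\begin{Lemm}[Orders and matchings]\label{lem:minors}
Under Assumption \ref{as:match}, $w(\Delta_k)=W_k$, and every $k\times k$ minor has order at least $W_k$. There is $c_*>0$ such that every $k\times k$ minor whose column set is not $\{1,\dots,k\}$ has order at least $W_k+c_*$.
\end{Lemm}

\begin{proof}
By \eqref{varadhan} and positivity,
\begin{equation}\label{gsmall}
g_{ij}(t)=\exp\big(-(d_{ij}^2+o(1))/(4t)\big),\qquad t\downarrow0.
\end{equation}
Since $\inf_{t>0}(st+d^2/(4t))=d\sqrt s$, Laplace's method gives $w(G_{ij})=d_{ij}$. Each term in the expansion of a minor corresponds to a matching, and its order is the cost of that matching. Only $M_k$ has cost $W_k$. The claims follow from Lemma \ref{lem:order}.
\end{proof}

Two vectors of cofactors will separate the channels. Let $\mathbf a_k$ be the row vector of cofactors of the last column of the leading $k\times k$ block, padded with zeros to length $p$. Its entries have order at least $W_{k-1}$, and
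\begin{equation}\label{row}
\mathbf a_kG=(0,\dots,0,\Delta_k,\Delta_{k,k+1},\dots,\Delta_{k,m}),\qquad w(\Delta_{k,j})\ge W_k+c_*\quad(j>k).
\end{equation}
Let $\mathbf b_k$ be the column vector of cofactors of the last row of that block, padded with zeros to length $m$. Then
\begin{equation}\label{col}
(\mathbf b_k)_k=\Delta_{k-1},\qquad w((\mathbf b_k)_j)\ge W_{k-1}+c_*\quad(j<k),\qquad w((G\mathbf b_k)_i)\ge W_k\quad(i\le p).
\end{equation}

\subsection{From High Frequencies to Short Times}

For $\ell\ge0$ and $\re\zeta>0$, define
\[
\Phi_\ell(\zeta)=\frac{2\zeta}\pi\int_0^\infty\frac{(\ell\sqrt{\omega/2}-1)_+}{\omega^2+\zeta^2}\,d\omega.
\]
This function extends continuously to the imaginary axis. Its real part is a Poisson integral, so
\begin{equation}\label{phi1}
\re\Phi_\ell(i\omega)=(\ell\kappa(i\omega)-1)_+,\qquad0\le\re\Phi_\ell\le\ell\kappa.
\end{equation}
The integrand vanishes for $\ell^2\omega<2$. Hence $\Phi_\ell$ is analytic and odd near $0$, and imaginary on the imaginary axis there. Since $\int_0^\infty(\ell\sqrt{\omega/2}-1)_+\,\omega^{-2}d\omega=\ell^2/2$, we obtain
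\begin{equation}\label{phi2}
\Phi_\ell(\zeta)=\frac{\ell^2}\pi\zeta+O(|\zeta|^3),\qquad
\re\Phi_\ell(\zeta)=\Big(\frac{\ell^2}\pi+O(|\zeta|^2)\Big)\re\zeta\qquad(\zeta\to0).
\end{equation}

The next lemma lets us divide by a minor without locating its zeros.

\begin{Lemm}[Support of a limit]\label{lem:support}
Let $f_L$ be bounded in $L^1(0,K)$ and converge weak$^*$ to a measure $f$ on $[0,K]$ along a sequence $L\to\infty$. Let $\Delta$ be a nonzero minor of $G$, or the constant $1$. Suppose that, for some $r_0>0$ and $\tau,\beta\ge0$,
\begin{equation}\label{hyp}
L^{-1}\log|\Delta(L^2\zeta)\hat f_L(L\zeta)|\le-w(\Delta)\kappa(\zeta)-\tau\re\zeta+\beta+o(1)
\end{equation}
uniformly for $|\zeta|\le2r_0$, $\re\zeta>0$. Then $f$ vanishes on $[0,\tau-2\beta/r_0)$.
\end{Lemm}

\begin{proof}
The function $V_L(\zeta)=L^{-1}\log|\hat f_L(L\zeta)|+\tau\re\zeta$ is subharmonic. By \eqref{hyp}, $V_L\le\beta-Q_L+o(1)$, where $Q_L$ is the function \eqref{QN} for $\Delta$. Averaging over small discs and using Lemma \ref{lem:order}, we get $V_L\le\beta+o(1)$ on compact parts of the open arc $|\zeta|=r_0$, $\re\zeta>0$.

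We also have $V_L\le L^{-1}\log C+\tau\re\zeta$ for $\re\zeta\ge0$, where $C\ge1$ bounds $\|f_L\|_1$. This controls the ends of the arc. So $V_L\le\beta+o(1)$ on the whole arc, and $V_L\le L^{-1}\log C$ on the diameter. Apply \eqref{hm} at $\zeta=\lambda/L$, multiply by $L$, and let $L\to\infty$. The result is
\[
|\hat f(\lambda)|\le Ce^{-(\tau-2\beta/r_0)\lambda}\qquad\text{for every }\lambda>0.
\]
For a nonzero measure of compact support, the Paley--Wiener theorem gives $\limsup_{\lambda\to\infty}\lambda^{-1}\log|\hat f(\lambda)|=-\min\operatorname{supp}f$. The claim follows.
\end{proof}

\begin{Lemm}[Effect of the unknown initial state]\label{lem:initial}
Let $\|\varphi\|\le2R$, and let $|y_\varphi|\le2C_0\eps$ on $(0,t_0]$, where $T_a\le t_0\le T$. Then $|y_\varphi|\le C\eps^\gamma$ on a fixed complex neighbourhood of $[T_a/2,T+1]$, for a fixed $\gamma\in(0,1)$. If $t_0\to T$ as $\eps\to0$, then $|y_\varphi|\le\eps^{1-o(1)}$ on $(0,T]$.
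\end{Lemm}

\begin{proof}
The function $y_\varphi$ is analytic and uniformly bounded in $\re t>T_a/4$. Apply the two-constants theorem in this half-plane, slit along $(T_a/4,T_a]$. The harmonic measure of the slit is bounded below on compact subsets of the half-plane, which proves the first claim. For the second, use the disc $|t-t_0|<T_a/2$, slit along its left radius. The harmonic measure of that slit tends to $1$ as $t-t_0\to0$.
\end{proof}

\subsection{Blind Times of Coordinated Attacks}

Fix $K>0$. We call an attack a \emph{burst} if it vanishes before time $T-K/L$. Its \emph{age profile} is
\[
v(\theta)=\delta(T-\theta/L),\qquad0<\theta<K.
\]
Let $\mathcal S_\eps(K)$ be the set of age profiles of $\eps$-stealthy bursts. Limits of profiles are taken in the weak$^*$ topology of $L^\infty(0,K)^m$. This topology ignores fast oscillations and retains the damage: if $v^\eps\to v$, then strong continuity of $e^{tA}$ gives
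\begin{equation}\label{burstdamage}
L\,u_{\delta^\eps}\longrightarrow\sum_kD_k\int_0^Kv_k(\theta)\,d\theta\qquad\text{in }L^2(\Omega).
\end{equation}

\begin{thmm}[Matching law]\label{thm:blind}
Let Assumption \ref{as:match} hold, and let $\tau_k$ and $d_k$ be as in \eqref{ell}.
\begin{enumerate}[label=(P\arabic*)]
\item For every $K$, each limit point $v$ of profiles $v^\eps\in\mathcal S_\eps(K)$, as $\eps\to0$, satisfies $v_k(\theta)=0$ for almost every $\theta>\tau_k$ and every $k$.
\item For every $\rho>0$, the following holds for all sufficiently large $K$. If $|v|\le1$, and $v_k(\theta)=0$ for $\theta>\tau_k-\rho$ and every $k$, then $v$ is the limit as $\eps\to0$ of profiles $v^\eps\in\mathcal S_\eps(K)$.
\item If only nonnegative attacks and age profiles are allowed, then (P1) and (P2) hold with $d_k^2/4$ in place of $\tau_k$.
\end{enumerate}
\end{thmm}

In the limit, the attacker thus has complete freedom on channel $k$ during the last $\tau_k/L$ units of time, and none before. We call $\tau_k/L$ the \emph{blind time} of the channel.

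\begin{proof}
Put $g^L(\theta)=L^{-1}g(\theta/L)$, so that $\widehat{g^L}(L\zeta)=G(L^2\zeta)$. In this proof, minors and cofactors are evaluated at $L^2\zeta$, transforms of signals are evaluated at $L\zeta$, and $\kappa=\kappa(\zeta)$. Since $\sigma$ in \eqref{upper} is arbitrary, a factor $C_\sigma e^{L\sigma\kappa}$ can be replaced by $e^{o(L)}$ on bounded sets of $\zeta$.

\medskip\noindent\textit{Proof of (P1).} Let $f_L(\theta)=v^\eps(K-\theta)$ be the burst in forward time, and let $z=g^L*f_L$ be its response. Write $z=z^0+z^1$, with $z^0$ supported in $[0,K]$ and $z^1$ in $[K,\infty)$. By \eqref{stealth} and Lemma \ref{lem:initial} with $t_0=T-K/L$, we have $\|z^0\|_1\le e^{-L+o(L)}$. By \eqref{row},
\begin{equation}\label{split}
F:=\mathbf a_k\hat z^1=\Delta_k\hat f_{L,k}+\sum_{j>k}\Delta_{k,j}\hat f_{L,j}-\mathbf a_k\hat z^0.
\end{equation}
On the imaginary axis, the right side gives
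\[
|F|\le C_\sigma e^{o(L)+L\sigma\kappa}\max\big(e^{-LW_k\kappa},e^{-L-LW_{k-1}\kappa}\big)
=C_\sigma e^{o(L)}e^{L[-(W_k-\sigma)\kappa+(\ell_k\kappa-1)_+]}.
\]
The support of $z^1$ makes $e^{LK\zeta}F$ bounded in the right half-plane. Apply the Phragm\'en--Lindel\"of principle to $F\exp\big(L[K\zeta+(W_k-\sigma)\sqrt\zeta-\Phi_{\ell_k}(\zeta)]\big)$, using \eqref{phi1}. On bounded sets this yields
\begin{equation}\label{Fbound}
L^{-1}\log|F|\le-W_k\kappa-K\re\zeta+\re\Phi_{\ell_k}(\zeta)+o(1).
\end{equation}

We may assume $K>\tau_k$. Fix $0<\tau<K-\tau_k$. By \eqref{phi2}, there is $r_0>0$ such that, for $|\zeta|\le2r_0$ and $\re\zeta>0$,
\[
\re\Phi_{\ell_k}(\zeta)\le(K-\tau)\re\zeta,\qquad c_*\kappa\ge\tau\re\zeta,\qquad1-\ell_k\kappa\ge\tau\re\zeta.
\]
In turn, these three inequalities bound $F$, the sum in \eqref{split}, and $\mathbf a_k\hat z^0$ by $\exp(L[-W_k\kappa-\tau\re\zeta+o(1)])$. Hence $\Delta_k\hat f_{L,k}$ satisfies \eqref{hyp} with $\beta=0$. By Lemma \ref{lem:support}, $v_k(K-\theta)=0$ for almost every $\theta<\tau$. Now let $\tau\uparrow K-\tau_k$.

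\medskip\noindent\textit{Proof of (P2).}

\smallskip\noindent\textbf{Step 1: The dual problem.}
Let $\mathcal V_\eps\subset\mathcal S_\eps(K)$ consist of the profiles with $|v|\le1$ and $|g*\delta|\le\eps$ on $(0,T]$. This set is convex and weak$^*$ compact. For a row vector $\mu\in L^1(0,K)^p$, Fubini's theorem gives
\[
\int_0^K\mu(\theta)\,(g*\delta)(T-\theta/L)\,d\theta=\int_0^K(\mu*g^L)\,v\,d\theta.
\]
Thus $v\in\mathcal V_\eps$ if and only if $\int\Psi v\le H_\eps(\Psi)$ for all row vectors $\Psi\in L^1(0,K)^m$, where
\[
H_\eps(\Psi)=\inf_\mu\big\{\|\Psi-\mu*g^L\|_{L^1(0,K)}+\eps\|\mu\|_1\big\}.
\]
Since $H_\eps$ is a seminorm, the Hahn--Banach theorem gives $H_\eps(\Psi)=\max_{v\in\mathcal V_\eps}\int\Psi v$. We will show that, for large $K$ and every $\Psi$,
\begin{equation}\label{dual}
\liminf_{\eps\to0}H_\eps(\Psi)\ge\sum_k\int_0^{(\tau_k-\rho)_+}|\Psi_k|\,d\theta.
\end{equation}

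This implies (P2). Indeed, the unit ball of $L^\infty(0,K)^m$ is compact and metrizable in the weak$^*$ topology. If (P2) failed for $v$, a subsequence of the sets $\mathcal V_\eps$ would converge in the Hausdorff metric to a compact convex set not containing $v$. A functional $\Psi$ separating $v$ from that set would violate \eqref{dual}.

\smallskip\noindent\textbf{Step 2: A bound for the dual variables.}
Take a sequence realizing the lower limit in \eqref{dual}, and choose $\mu$ within $o(1)$ of the infimum. Put $z=\mu*g^L$ on $(0,\infty)$ and $f_L=z\,1_{(0,K)}$. Since $H_\eps(\Psi)\le\|\Psi\|_1$, we have $\|\mu\|_1\le Ce^L$ and $\|f_L\|_1\le C$. Pass to a subsequence along which $f_L$ converges weak$^*$ to a vector measure $f$. From $\|z\|_1\le Ce^L$ we get
\begin{equation}\label{tail}
|\hat z-\hat f_L|\le Ce^{L(1-K\re\zeta)},\qquad\re\zeta\ge0.
\end{equation}
In particular, $|\hat z|\le C$ for $\re\zeta\ge1/K$.

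In that half-plane, consider $F:=\hat z\,\mathbf b_k=\hat\mu\,G\mathbf b_k$. By \eqref{col}, its two expressions give
\[
|F|\le C_\sigma e^{L\sigma\kappa}\min\big(e^{-LW_{k-1}\kappa},e^{L-LW_k\kappa}\big)
=C_\sigma e^{-L[(W_{k-1}-\sigma)\kappa+(\ell_k\kappa-1)_+]}.
\]
On the line $\re\zeta=1/K$ we have $(\ell_k\kappa(\zeta)-1)_+\ge\re\Phi_{\ell_k}(\zeta-1/K)$. By the Phragm\'en--Lindel\"of principle, on bounded parts of the half-plane,
\begin{equation}\label{Fdual}
L^{-1}\log|F|\le-W_{k-1}\kappa-\re\Phi_{\ell_k}(\zeta-1/K)+o(1).
\end{equation}

\smallskip\noindent\textbf{Step 3: The support of the limit.}
Fix $k$ with $\tau_k>\rho$, and put $\tau=\tau_k-\rho/2$. Choose $r_0$, independently of $K$ and $\Psi$, so that $\re\Phi_{\ell_k}\ge\tau\re\zeta$ and $c_*\kappa\ge\tau\re\zeta$ for $|\zeta|\le2r_0$, $\re\zeta>0$. Let $K\ge2\tau$. We claim that, on this half-disc,
\begin{equation}\label{claim}
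L^{-1}\log|\Delta_{k-1}\hat f_{L,k}|\le-W_{k-1}\kappa-\tau\re\zeta+2\tau/K+o(1).
\end{equation}
For $\re\zeta\le2/K$, this follows from \eqref{upper} and $\|f_L\|_1\le C$. For $\re\zeta\ge2/K$, write
\[
\Delta_{k-1}\hat f_{L,k}=F-\sum_{j<k}\hat z_j(\mathbf b_k)_j-\Delta_{k-1}(\hat z_k-\hat f_{L,k}).
\]
The three terms are bounded by \eqref{Fdual}, \eqref{col} and \eqref{tail}, respectively. For the last one we use $1-K\re\zeta\le-\tau\re\zeta$. This proves \eqref{claim}.

By Lemma \ref{lem:support}, $f_k$ vanishes on $[0,\tau-4\tau/(r_0K))$. This interval contains $[0,\tau_k-\rho]$ once $K$ exceeds a bound that depends only on $\rho$ and the plant. Finally, $\liminf\|\Psi-f_L\|_1$ is at least the total variation of $\Psi\,d\theta-f$. This gives \eqref{dual}.

\medskip\noindent\textit{Proof of (P3).} For a nonnegative stealthy burst, positivity, \eqref{stealth} and Lemma \ref{lem:initial} give
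\[
\int_0^Kg^L_{ik}(\theta)v^\eps_k(\theta)\,d\theta\le\eps^{1-o(1)}.
\]
Take $i$ with $d_{ik}=d_k$. By \eqref{gsmall}, $g^L_{ik}\ge\eps^{1-c}$ on $[d_k^2/4+\rho,K]$ for small $\eps$. So the integral of $v^\eps_k$ over this interval tends to zero. Conversely, \eqref{gsmall} gives $g^L_{ik}=o(\eps)$ uniformly on $(0,d_k^2/4-\rho]$, for every $i$. Hence a profile with $|v|\le1$ supported in these intervals is itself stealthy for small $\eps$.
\end{proof}

\subsection{Hidden Damage for Arbitrary Actuator Profiles}

The damage of a burst is $O(1/L)$. As noted in \cite{RD}, an attacker may compromise only part of an actuator, so the profile $D_j$ can be very irregular. A long attack can then do much more. The next theorem gives the exact worst case, without Assumption \ref{as:match}.

\begin{thmm}[Sharp universal bound]\label{thm:universal}\leavevmode
\begin{enumerate}[label=(P\arabic*),start=4]
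\item If some $m\times m$ minor of $G$ is not identically zero, then $\sup_{u\in\mathcal D_\eps}\|u\|=o(L^{-1/2})$.
\item Let $\Omega=(0,1)$, $a=1$, $m=p=1$ and $x_1=1$, and let $\alpha<0$ be constant. For every positive function $\varpi(L)\to0$, there is an open set $E\subset(0,1/2)$ such that the profile $D_1=1_E$ gives $\sup_{u\in\mathcal D_\eps}\|u\|\ge\varpi(L)L^{-1/2}$ along a sequence $\eps\to0$.
\end{enumerate}
\end{thmm}

\begin{proof}
\textit{Proof of (P4).} Keep only the $m$ sensors of a nonzero minor $\Delta$, and let $w=w(\Delta)$. For a stealthy attack, put
\[
F_j(s)=e^{sT}\hat\delta_j(s)=\int_0^Te^{st}\delta_j(T-t)\,dt.
\]
Then $u_\delta=\sum_jF_j(A)D_j$. By the spectral theorem, it suffices to bound $F_j$ on $(-\infty,0]$. All the estimates below are uniform in $\delta$.

Split $g*\delta=z^0+z^1$ at time $T$. By \eqref{stealth} and Lemma \ref{lem:initial}, $\|z^0\|_1\le Ce^{-N}$ with $N=\gamma L$. If $\mathbf a$ is row $j$ of the adjugate of $G$, then $\Delta\hat\delta_j=\mathbf a\hat z^0+\mathbf a\hat z^1$. On the imaginary axis, therefore,
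\[
|\mathbf a\hat z^1|\le C_\sigma\exp\big(-(w-\sigma)\kappa(s)+(w\kappa(s)-N)_+\big).
\]
As in the proof of \eqref{Fbound}, the Phragm\'en--Lindel\"of principle gives
\[
|e^{sT}\mathbf a\hat z^1|\le C_\sigma\exp\big(-(w-\sigma)\kappa(s)+N\re\Phi_w(s/N^2)\big),\qquad\re s\ge0.
\]

Let $\Lambda=N/(6T)$. In the right half of the disc $|s|\le3\Lambda$, we have $N\Phi_w(s/N^2)=O(1)$ and $|e^{sT}\mathbf a\hat z^0|\le Ce^{-N/2}$. Consequently,
\[
\Lambda^{-1/2}\log|F_j(\Lambda\zeta)|\le-Q_{\sqrt\Lambda}(\zeta)+o(1),\qquad|\zeta|\le3,\ \re\zeta>0,
\]
where $Q$ is the function \eqref{QN} for $\Delta$. In the left half-plane, $|F_j|\le T$. Lemma \ref{lem:order} and the mean value inequality now give $\log|F_j|\le o(\sqrt\Lambda)$ on $|s|\le2\Lambda$.

Fix $M>0$. For $\re s\le-M\sqrt\Lambda$, the bound $|\delta_j|\le1$ gives $M\sqrt\Lambda\,|F_j(s)|\le1$. Consider the right half-disc with centre $-M\sqrt\Lambda$ and radius $\Lambda$. At the points of $[-M\sqrt\Lambda,0]$, its arc has harmonic measure at most $2M/\sqrt\Lambda$. Hence $\log(M\sqrt\Lambda\,|F_j|)\le o(1)$ on all of $(-\infty,0]$. Since $M$ is arbitrary, (P4) follows.

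\medskip\noindent\textit{Proof of (P5).}

\smallskip\noindent\textbf{Step 1: A set with large clusters of unstable zeros.}
With $\lambda^2=s-\alpha$, the transfer function is
\[
G(s)=\frac1{\lambda\sinh\lambda}\int_E\cosh(\lambda x)\,dx.
\]
For $l\ge2$, let $e_l=\frac12-2^{-l}$ and $h_l=e_{l+1}-e_l$. Set
\[
E=\bigcup_{l\ge2}(e_l-w_l,e_l),\qquad w_2=\tfrac18,\qquad w_{l+1}=\lambda_l^{-1}e^{-\lambda_lh_l},
\]
where the large numbers $\lambda_l$ are chosen successively.

On the disc $|\lambda-\lambda_l|\le\lambda_l/20$, put $\xi=(\lambda-\lambda_l)h_l$ and $J=2\lambda e^{-\lambda e_l}\int_E\cosh(\lambda x)\,dx$. As $\lambda_l\to\infty$, the intervals with index at most $l$ contribute $1+o(1)$ to $J$. The next interval contributes $(\lambda/\lambda_l)e^\xi(1+o(1))$. The remaining contributions can be made arbitrarily small by the later choices. We can thus arrange that, on each of these discs,
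\[
|J-(1+e^\xi)|\le\tfrac1{15}(1+|e^\xi|).
\]
On a circle $|\xi-i\pi(2j+1)|=1$, the right side is at most $(1+e)/15$, while $|1+e^\xi|\ge3-e>(1+e)/15$. By Rouch\'e's theorem, each such circle that lies in the disc encloses a zero. So $G$ has distinct zeros $s_1,\dots,s_N$ with
\[
\operatorname{Im}s_j>0,\qquad|s_j-\lambda_l^2|\le\lambda_l^2/8,\qquad\lambda_lh_l/200\le N\le\lambda_l.
\]

\smallskip\noindent\textbf{Step 2: A bounded attack built from these zeros.}
Define
\[
B(s)=\prod_{j=1}^N\frac{1-s/\bar s_j}{1+s/s_j},\qquad\vartheta=-B'(0)=\sum_j2\re\frac1{s_j},\qquad\hat v_1(s)=\frac{1-B(s)}s.
\]
Then $N/\lambda_l^2\le\vartheta\le3N/\lambda_l^2$. On the imaginary axis $|B|=1$, so $|1-B|^2=2\re(1-B)$. Plancherel's theorem and the Poisson formula give
\[
\int_0^\infty|v_1|^2dt=\lim_{x\downarrow0}\frac{\re(1-B(x))}x=\vartheta,
\]
an identity familiar from cheap control \cite{QD}. By the Cauchy--Schwarz inequality, the real function $v=\vartheta^{-1}v_1*\bar v_1$ satisfies $|v|\le1$. It is a linear combination of the functions $e^{-s_jt}$ and $e^{-\bar s_jt}$. On the line $\re s=-\lambda_l^2/2$, each factor of $B$ has modulus at most $7$. Laplace inversion along that line gives $|v(t)|\le C\,49^Ne^{-\lambda_l^2t/2}$.

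Since $G(s_j)=G(\bar s_j)=0$, the input $v(T-t)$ on $(-\infty,T]$ produces zero output. Let $\delta$ be its restriction to $[T_a,T]$. For large $\lambda_l$, we then have on $(0,T]$
\[
|g*\delta|\le C\,49^Ne^{-\lambda_l^2(T-T_a)/2}\le e^{-L_l},\qquad L_l:=\lambda_l^2(T-T_a)/4.
\]
Hence $\delta$ is stealthy for $\eps=e^{-L_l}$.

\smallskip\noindent\textbf{Step 3: Its damage.}
We have $\log B(|\alpha|)=-\vartheta|\alpha|+O(N/\lambda_l^4)$ and $\vartheta\to0$. Therefore $\hat v(|\alpha|)=|\hat v_1(|\alpha|)|^2/\vartheta\sim\vartheta$, and
\[
\|u_\delta\|\ge\int_0^1u_\delta\,dx=|E|\int_0^{T-T_a}e^{\alpha t}v(t)\,dt=(1+o(1))|E|\vartheta\ge c\,h_lL_l^{-1/2}.
\]
It remains to take each $\lambda_l$ so large that, in addition, $\varpi(L_l)\le h_l/l$.
\end{proof}

\section{DESIGN OF A DELAY-OPTIMAL DETECTION ALGORITHM}

The plant in (P5) satisfies Assumption \ref{as:match}. A further condition is therefore needed if the blind times of Theorem \ref{thm:blind} are to govern long attacks as well.

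\subsection{Regular Plants}

\begin{assm}\label{as:regular}
There is $s_0>0$ such that, for every $\sigma>0$ and $k\le m$,
\[
|\Delta_k(s)|\ge c_\sigma e^{-(W_k+\sigma)\kappa(s)},\qquad\re s\ge s_0.
\]
\end{assm}

\begin{Lemm}[Convex bodies are regular]\label{lem:convex}
Let Assumption \ref{as:match} hold. Let $\Omega$ be an interval or a convex $C^2$ domain, with $a=I$, constant $\alpha$, and all sensors on $\partial\Omega$. Suppose that each $D_j$ has compact support in $\Omega$, and that for some $c_{ij},\beta_{ij}>0$,
\begin{equation}\label{power}
\mu_{ij}(r):=\int_{|z-x_i|\le d_{ij}+r}D_j(z)\,dz\sim c_{ij}r^{\beta_{ij}}\qquad(r\downarrow0).
\end{equation}
Then Assumption \ref{as:regular} holds.
\end{Lemm}

For example, a uniformly heated ball satisfies \eqref{power} with $\beta_{ij}=(n+1)/2$. The proof uses layer potentials with a complex parameter, in the spirit of \cite{IK}.

\begin{proof}
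Let $\re s\ge0$ with $|s|$ large, and put $\lambda=\sqrt{s-\alpha}$. Then $|\arg\lambda|\le\pi/4$ and $\re\lambda=\kappa(s)+O(1)$. For large $|\lambda x|$, the fundamental solution of $\lambda^2-\nabla^2$ is
\[
E_\lambda(x)=c_n\lambda^{(n-3)/2}|x|^{(1-n)/2}e^{-\lambda|x|}\big(1+O(1/|\lambda x|)\big).
\]
We claim that the Neumann Green function satisfies
\begin{equation}\label{green}
N_\lambda(x,z_0)=2E_\lambda(x-z_0)\big(1+O(1/|\lambda|)\big),
\end{equation}
uniformly for $x\in\partial\Omega$ and $z_0$ in a compact subset of $\Omega$. For $n=1$ this follows from the explicit formula.

For $n\ge2$, let $\mathbf n_z$ be the outer normal. Green's identity gives, for $x\in\partial\Omega$,
\begin{equation}\label{bie}
N_\lambda(x,z_0)=2E_\lambda(x-z_0)-2\int_{\partial\Omega}\partial_{\mathbf n_z}E_\lambda(x-z)\,N_\lambda(z,z_0)\,dS_z.
\end{equation}
On a $C^2$ boundary, $|(x-z)\cdot\mathbf n_z|\le C|x-z|^2$. Hence
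\[
|\partial_{\mathbf n_z}E_\lambda(x-z)|\le C|x-z|^{2-n}(1+|\lambda||x-z|)^{(n-1)/2}e^{-|x-z|\re\lambda}.
\]
By convexity, $(x-z)\cdot\mathbf n_z\le0$ and $(z-z_0)\cdot\mathbf n_z\ge c$. The angle between $x-z$ and $z-z_0$ is thus bounded below, and the law of cosines gives
\[
|x-z_0|\le|z-z_0|+(1-c_1)|x-z|\qquad\text{for some }c_1>0.
\]
Give $C(\partial\Omega)$ the supremum norm with weight $e^{|x-z_0|\re\lambda}$. In this norm, the integral operator in \eqref{bie} is bounded by
\[
C\sup_x\int_{\partial\Omega}|x-z|^{2-n}e^{-c|\lambda||x-z|}\,dS_z=O(1/|\lambda|).
\]
A Neumann series proves \eqref{green}.

Integrating \eqref{green} against $D_j$, we obtain
\[
G_{ij}(s)=2c_n\lambda^{(n-3)/2}d_{ij}^{(1-n)/2}e^{-\lambda d_{ij}}\int_0^\infty e^{-\lambda r}\big(1+O(r+1/|\lambda|)\big)\,d\mu_{ij}(r).
\]
By \eqref{power} and integration by parts, the integral is asymptotic to $c_{ij}\Gamma(1+\beta_{ij})\lambda^{-\beta_{ij}}$, uniformly in the sector. So $|G_{ij}(s)|\ge|s|^{-C}e^{-d_{ij}\kappa(s)}$ for large $|s|$. By \eqref{upper}, the term of $\Delta_k$ belonging to $M_k$ then dominates all the others. This proves the lemma for large $s_0$.
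\end{proof}

\subsection{Design Requirements and Residual Generation}

Since $G(i\omega)\to0$, sufficiently fast oscillations are always stealthy. Sensitivity can therefore be required only for a local average of the attack. Fix a smooth $\psi\ge0$ with support in $(0,1)$ and integral $1$, and put
\[
\psi_h(t)=h^{-1}\psi(t/h),\qquad h=L^{-9/8}.
\]
The averaging window $h$ is negligible compared with $1/L$. We seek residuals $r_k(t)$, computed from the output up to time $t$, together with a threshold $\epsilon_{th}$ and delays $t_k\ge0$. The following must hold in every scenario, for $T_a\le t\le T$.

\begin{DR}\label{dr1}\normalfont(Robustness and Isolation)
If $\delta_k\equiv0$, then $|r_k(t)|\le\epsilon_{th}$, whatever happens on the other channels.
\end{DR}

\begin{DR}\label{dr2}\normalfont(Attack Sensitivity)
If $|(\psi_h*\delta_k)(t-t_k)|>2\epsilon_{th}$, then $|r_k(t)|>\epsilon_{th}$.
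\end{DR}

The algorithm has three stages and one parameter $\rho\in(0,1)$.

\smallskip\noindent\textbf{Stage 1: Calibration.}
Choose any initial state of norm at most $R$ whose nominal output $y^\circ$ satisfies $|y-y^\circ|\le C_0\eps$ on $(0,T_a]$. The true initial state is one such choice. On $(0,T]$, the output error $\tilde y=y-y^\circ$ has the form
\begin{equation}\label{error}
\tilde y=g*\delta+y_\varphi+e,\qquad|e|\le2C_0\eps,\quad\|\varphi\|\le2R,\quad|y_\varphi|\le2C_0\eps\text{ on }(0,T_a].
\end{equation}

\smallskip\noindent\textbf{Stage 2: Filtering.}
Put $L'=(1-\rho)L$, and define
\begin{equation}\label{filter}
t_k=\frac{(\ell_k+\rho)^2}{\pi L'},\qquad
O_k(s)=\exp\Big(-s_0t_k-L'\,\Phi_{\ell_k+\rho}\Big(\frac{s-s_0}{L'^2}\Big)\Big).
\end{equation}
Let $\tilde r_k$ be the result of passing $\tilde y$ through the filter $\hat\psi(hs)O_k(s)\mathbf a_k(s)/\Delta_k(s)$.

\smallskip\noindent\textbf{Stage 3: Decoupling.}
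Let $U$ be the matrix with rows $\mathbf a_kG/\Delta_k$. By \eqref{row} and Assumption \ref{as:regular}, it is unit upper triangular, and both $U-I$ and $U^{-1}-I$ are $O(e^{-c_*\kappa(s)/2})$ in $\re s\ge s_0$. These two matrices are therefore the transforms of kernels $\Gamma_+$ and $\Gamma_-$, respectively, which are smooth on $\mathbb R$ and vanish for $t<0$. The residual is $r=\tilde r+\Gamma_-*\tilde r$.

\subsection{Main Result on the Detection Algorithm}

\begin{thmm}[Optimal delays and hidden damage]\label{thm:detector}
Let Assumptions \ref{as:match} and \ref{as:regular} hold, let $\rho\in(0,1)$, and let $\eps$ be sufficiently small. Attacks may occupy all of $[T_a,T]$.
\begin{enumerate}[label=(P\arabic*),start=6]
\item The filters above are causal, and in every scenario
\[
|r_k(t)-(\psi_h*\delta_k)(t-t_k)|\le C/L,\qquad T_a\le t\le T,\quad k\le m.
\]
Hence Design Requirements \ref{dr1} and \ref{dr2} hold with $\epsilon_{th}=C/L$ and the delays \eqref{filter}.
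\item No algorithm, linear or nonlinear, meets both requirements on channel $k$ with $\epsilon_{th}\le1/3$ and a delay at most $(\tau_k-\rho)/L$.
\item In the Hausdorff distance of $L^2(\Omega)$,
\[
L\,\mathcal D_\eps\longrightarrow\Big\{\sum_{k=1}^mc_kD_k:\ |c_k|\le\frac{(W_k-W_{k-1})^2}\pi\Big\}\qquad(\eps\to0).
\]
In particular, the largest hidden damage is $\big(\|\sum_k\tau_kD_k\|+o(1)\big)/L$.
\end{enumerate}
\end{thmm}

\begin{proof}
\textit{Proof of (P6).} We have $|O_k|\le1$ for $\re s\ge s_0$. On the line $s=s_0+i\omega$,
\begin{equation}\label{Obounds}
|O_k(s)|\le e^{L'-(\ell_k+\rho)\kappa(i\omega)},\qquad|O_k(s)-e^{-st_k}|\le C|\omega|^3L^{-5}.
\end{equation}
The first bound follows from \eqref{phi1}. The second follows from \eqref{phi2} for $|\omega|\le cL^2$, and it is trivial for larger $|\omega|$.

By Assumption \ref{as:regular}, $|\mathbf a_k/\Delta_k|\le Ce^{(\ell_k+\rho)\kappa(s)}$ for $\re s\ge s_0$. Thus $|O_k\mathbf a_k/\Delta_k|\le Ce^{L'}$ on the line, and by the Phragm\'en--Lindel\"of principle in the whole half-plane. By the Paley--Wiener theorem, the filter of Stage 2 has a causal kernel whose norm in $L^2(0,T)$ is at most $Ce^{L'}h^{-1/2}$.

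Choose a cutoff $\chi$ of Gevrey order $3/2$ that is supported in $[T_a/2,T+1]$ and equals $1$ on $[T_a,T]$. By \eqref{error}, $\tilde y=g*\delta+\chi y_\varphi+O(\eps)$ on $(0,T]$. By causality, we may treat the three terms separately.
\begin{itemize}
\item The $O(\eps)$ term contributes at most $C\eps e^{L'}h^{-1/2}=C\eps^\rho h^{-1/2}$ to $\tilde r_k$.
\item By Lemma \ref{lem:initial} and Cauchy's estimates, $|(\chi y_\varphi)^{(j)}|\le\eps^\gamma C^{j+1}j!^{3/2}$ for all $j$. On the line, the transform of $\chi y_\varphi$ is therefore at most $C\eps^\gamma e^{-c|\omega|^{2/3}}$. The filter is at most $Ce^{C|\omega|^{1/2}}$ there, uniformly in $\eps$. So this term contributes $O(\eps^\gamma)$.
\item Put $\xi=\delta+\Gamma_+*\delta$. This function is uniformly bounded on $[0,T]$, and $\hat\xi=U\hat\delta$ is uniformly bounded in $L^2$ of the line. The contribution of $g*\delta$ has transform $\hat\psi(hs)O_k\hat\xi_k$. By \eqref{Obounds} and the Cauchy--Schwarz inequality, it differs from $(\psi_h*\xi_k)(t-t_k)$ by at most $CL^{-5}h^{-7/2}=CL^{-17/16}$.
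\end{itemize}
Altogether, uniformly for $0\le t\le T$,
\begin{equation}\label{pre}
\tilde r_k(t)=(\psi_h*\xi_k)(t-t_k)+o(1/L).
\end{equation}

Now $\delta=\xi+\Gamma_-*\xi$. Each function $(\Gamma_-)_{kj}*\xi_j$ is uniformly Lipschitz on $(-\infty,T]$. Replacing its delay $t_j$ by $t_k$ therefore changes it by $O(1/L)$. Substituting \eqref{pre} into $r=\tilde r+\Gamma_-*\tilde r$ proves (P6).

\medskip\noindent\textit{Proof of (P7).} Suppose that such algorithms exist along a sequence $\eps\to0$. A stealthy attack shares its output with an attack-free scenario. The two requirements then force
\[
|(\psi_h*\delta_k)(t)|\le2/3\qquad\text{for }t\le T-(\tau_k-\rho)/L.
\]
Since $Lh\to0$, every limit of stealthy age profiles has $|v_k(\theta)|\le2/3$ for almost every $\theta>\tau_k-\rho$. But (P2) provides a limit with $v_k=1$ on $(0,\tau_k-\rho/2)$. This is a contradiction.

\medskip\noindent\textit{Proof of (P8).} By (P2) with arbitrarily small $\rho$, and by \eqref{burstdamage}, every point of the box is a limit of points of $L\mathcal D_\eps$. The approximation is uniform because the box is compact.

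For the other inclusion, let $\delta$ be stealthy. By \eqref{stealth}, the relation \eqref{error} holds with $\tilde y=0$. Hence \eqref{pre} gives $\psi_h*\xi_k=o(1/L)$ on $[0,T-t_k]$. Put $\Xi(t)=\int_0^t\xi$. Then $|\Xi-\psi_h*\Xi|\le Ch=o(1/L)$. So $\Xi_k=o(1/L)$ on $[0,T-t_k]$, and $\Xi_k=O(1/L)$ on the remaining interval, whose length is $O(1/L)$. It follows that $\Gamma_-*\Xi=o(1/L)$. Since $\int_0^t\delta=\Xi+\Gamma_-*\Xi$, we conclude that
\[
S_k:=\sup_{t\le T-t_k}\Big|\int_0^t\delta_k\Big|=o(1/L).
\]
Integration by parts gives $|\int_0^{T-t_k}e^{-\lambda(T-t)}\delta_k(t)\,dt|\le2S_k$ for all $\lambda\ge0$. By the spectral theorem and strong continuity of $e^{tA}$,
\[
u_\delta=\sum_kD_k\int_{T-t_k}^T\delta_k(t)\,dt+o(1/L)\qquad\text{in }L^2(\Omega),
\]
uniformly in $\delta$. The $k$th integral has modulus at most $t_k$, and $Lt_k\to\tau_k$ as $\rho\to0$. This proves the convergence. The formula for the largest damage follows from $D_k\ge0$.
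\end{proof}

\section{CASE STUDIES}

The examples below use uniform heaters, $a=I$ and constant $\alpha$. They satisfy the hypotheses of Lemma \ref{lem:convex}, so their blind times apply to attacks of any duration. All values are leading terms computed from \eqref{ell}.

In the first study, the rod $(0,1)$ has a sensor at each end and heaters on $[0.8,0.9]$ and $[0.7,0.75]$. Their distances to the right sensor are $0.1$ and $0.25$, and to the left sensor $0.8$ and $0.7$. Thus $W_1=0.1$, $W_2=0.8$ and $\ell_2=0.7$. An overheating fault in the second heater stays hidden for a time $0.25^2/(4L)\approx0.0156/L$. An attack on it stays hidden for $0.7^2/(\pi L)\approx0.156/L$, about ten times as long, because the first heater can mask it at the right sensor.

If the heaters are moved to $[0.3,0.9]$ and $[0.6,0.8]$, then $W_1=0.1$, $W_2=0.5$ and $\ell_2=0.4$. This length is not the distance from any heater to any sensor. Here it is the masking signal that gives the attack away, at the left sensor.

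In the second study, each of $m$ heaters has its own sensor within distance $b$, as in a module of battery cells. Every overheating fault is then exposed within $b^2/(4L)$, and $\ell_k\le W_k\le kb$. The latter bound cannot be improved for $k=m$. Take a convex $C^2$ planar body with a long flat side on the horizontal axis, and put the sensors at $(ib,0)$, $i=1,\dots,m$. Let heater $j$ be a very small interior disc near $((j+1)b,0)$ and within distance $b$ of sensor $j$. By Remark \ref{rem:generic}, the centres can be chosen so that Assumption \ref{as:match} holds. Matching heater $j$ to sensor $j+1$ shows that $W_{m-1}$ is nearly zero. Summing horizontal displacements shows that $W_m$ is nearly $mb$. The longest blind time is thus arbitrarily close to
\[
\frac{m^2b^2}{\pi L}.
\]

A second dedicated sensor removes most of this effect. For any plant satisfying Assumption \ref{as:match}, suppose that each channel has two sensors of its own within distance $b$. Then
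\[
\ell_k\le b\log_2(k+1).
\]
To see this, grow a tree from a channel that $M_{k-1}$ does not cover. The children of a channel are the channels that $M_{k-1}$ matches to its two sensors. No channel appears twice, so the tree has at most $k$ vertices. Let $j$ be the first generation that contains a channel with an unmatched sensor. Generations $0,\dots,j$ are complete, so $2^{j+1}-1\le k$. Augment $M_{k-1}$ along the path from the root to that sensor. This adds $j+1$ edges of length at most $b$ and deletes $j$ edges, so $W_k\le W_{k-1}+(j+1)b$.

\section{CONCLUSION}

For nonnegative actuator profiles with unique optimal matchings, the small-noise blind times of a parabolic plant are determined by an assignment problem in its intrinsic distance. We proved this for bursts in general media, and for long attacks on regular plants. In the regular case we also found the limiting set of hidden damages and a detector with asymptotically optimal delays. For arbitrary left-invertible plants, the best general bound on hidden damage is $o((\log(1/\eps))^{-1/2})$. We have not determined the blind times when matchings tie, or which nonconvex bodies are regular. Nonlinear reaction terms also remain open.

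\end{document}
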